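# Limits of Adjusting the Wasserstein Distributionally Robust Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie and Huo showed that a transformation of the Wasserstein distributionally robust (WDRO) estimator restores the efficient asymptotic mean squared error at each fixed nonzero parameter. We determine when *any* adjustment can do so uniformly in the parameter. In linear regression with Wasserstein radius $\tau/\sqrt n$, the answer depends on an integer $\kappa$ read off from the faces of the transport ball. For every semialgebraic or strictly convex transport norm and small $\tau$, the worst-case excess error of the best adjustment is of order $\tau^6$ if $\kappa=1$, is $\exp(-\Theta(\tau^{-4}))$ if $\kappa=2$, and is exactly zero if $\kappa\ge3$. If $\kappa\le2$, it is positive at every radius. For the Euclidean norm, $\kappa$ is the dimension $d$. With isotropic features, the excess then vanishes up to a critical radius, which we locate as $d\to\infty$:
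$$\tau_d^2=2d+\sqrt{6d\,\big(\log d+2-\log(48\pi)+o(1)\big)}.$$

## 1. Introduction

Wasserstein distributionally robust optimization (WDRO) fits a model against the least favorable distribution in a Wasserstein ball around the data (Mohajerin Esfahani and Kuhn, 2018). In statistical learning it acts as a regularizer. Different transport norms give the square-root versions of ridge regression, the lasso, the group lasso, and nuclear-norm regression.

At the usual radius $\rho_n=\tau/\sqrt n$, the WDRO estimator $\beta_n^{DRO}$ is asymptotically normal with a nonzero mean (Blanchet et al., 2022). Xie and Huo (2024) remove this mean by a nonlinear transformation. In generalized linear models, their adjusted estimator is computed from $\beta_n^{DRO}$ and the features. Its asymptotic mean squared error is $\operatorname{tr}D$, where $D$ is the efficient covariance matrix.

This guarantee concerns one fixed parameter $\beta_*\ne0$. The natural improvement is a guarantee that holds uniformly in $\beta_*$, and so covers weak signals. The difficulty is that WDRO maps a whole set of least-squares estimates to a single value, which no transformation can undo.

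We find the cost of this loss of information. If WDRO collapses one or two directions with positive probability, no adjustment reaches $\operatorname{tr}D$ uniformly, however small $\tau$ is. We give matching lower and upper bounds on the excess. If WDRO only collapses three or more directions at a time, a suitable adjustment reaches $\operatorname{tr}D$ exactly for all small $\tau$.

For the Euclidean cost used by Xie and Huo, their guarantee therefore cannot be made uniform when $d\le2$. When $d\ge3$ it can, by a different transformation, and for isotropic features we find how large the radius may be. The lower bounds for this cost also hold in logistic regression.

### 1.1 Related Work

The closest work is Xie and Huo (2024), which builds on the limit theorem of Blanchet et al. (2022). Both fix a parameter at which the induced penalty is differentiable. Limit laws at nonsmooth points go back to Knight and Fu (2000), and Leeb and Pötscher (2008) show how pointwise limits can conceal a large worst-case risk. For WDRO regression, Aolaritei et al. (2022) study the error in high dimensions, Nietert and Kuhn (2026) bound the regret from below, and Stefansson et al. (2026) characterize the radii at which the solution vanishes. Those results evaluate the estimator itself, whereas our lower bounds apply to every transformation of it.

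Our limit problem belongs to shrinkage estimation. The positive-part estimator of Baranchik (1964) is minimax for a normal mean and can vanish on a ball of squared radius $2(d-2)$. This is the largest such ball that we know of in the literature. Zhou and Hwang (2005) and Maruyama (2014) construct minimax rules that set individual coordinates to zero, and Efron and Morris (1972) treat matrix means. These works give sufficient conditions for particular rules. We give a necessary and sufficient condition over all rules, for general norms and designs. We also show that $2(d-2)$ falls short of the truth by $(1+o(1))\sqrt{6d\log d}$. The rule that closes this gap is a preliminary-test James–Stein estimator, of the kind studied by Sclove et al. (1972).

The proofs use several established ideas. We rely on the link between Bayes risk and Fisher information (Brown, 1971; Bickel, 1981) and on superharmonic shrinkage (Stein, 1981). The geometric steps adapt standard arguments on the singular sets of convex functions (Anderson and Klee, 1952; Alberti et al., 1992). The three regimes were suggested by weakly coupled Schrödinger operators (Simon, 1976).

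### 1.2 Organization of this Paper

Section 2 defines the adjustment problem and reduces it to a Gaussian one. Section 3 gives the matching bounds, and Section 4 gives the critical radius. Section 5 treats logistic regression, and Section 6 discusses the scope of the results. Proofs are in Appendix A.

## 2. Adjustment Problem

This section specifies the adjustments under consideration and identifies the asymptotic risk of the best one.

### 2.1 Problem Formulation

Write $|\cdot|$ for the Euclidean norm. Let $\|\cdot\|$ be a norm on $\mathbb R^d$, called the *transport norm*, with unit ball $K$ and dual norm $\|\cdot\|_*$. The face of $K$ exposed by $b\in\mathbb R^d$ is
$$F(b)=\{w\in K:\langle w,b\rangle=\|b\|_*\}.$$
It is the subdifferential of $\|\cdot\|_*$ at $b$, and $F(0)=K$.

**Assumption 1.** The observations $(X_i,Y_i)$, $i\le n$, are i.i.d., and the following hold.

- $Y=\langle X,\beta_*\rangle+\varepsilon$, where $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$.
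- $\mathbb E|X|^2<\infty$ and $\Sigma=\mathbb E[XX^\top]\succ0$. We put $D=\Sigma^{-1}$.
- The ambiguity set is the 2-Wasserstein ball of radius $\rho_n=\tau/\sqrt n$ around the empirical distribution. Features move in $\mathbb R^d$ with distance $\|\cdot\|$, and responses do not move.
- The loss is quadratic and is minimized over a compact convex set $B$.

Any known noise variance reduces to this case by scaling. Let $\mathrm{MSE}_n(\beta)$ be the mean squared residual. Then
$$\beta_n^{DRO}\in\arg\min_{\beta\in B}\Big\{\sqrt{\mathrm{MSE}_n(\beta)}+\rho_n\|\beta\|_*\Big\}\tag{1}$$
(Blanchet et al., 2019). Indeed, Minkowski's inequality bounds the worst-case root mean squared residual by the expression in braces. Equality is reached by moving each $X_i$ along a vector of $F(\beta)$ in proportion to its residual. Ties in (1) are broken measurably.

**Definition 2 (Adjustment).** Let $s_n^2=\min_{\beta\in\mathbb R^d}\mathrm{MSE}_n(\beta)$ and $W_n=(X_1,\dots,X_n,s_n)$. An *adjustment* is any Borel function $\mathcal A_n(\beta_n^{DRO},W_n)$. It may depend on $\tau$ and on the law of $X$. For a compact set $\Theta\subset B^\circ$, define
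$$\mathcal R_n(\tau;\Theta)=\inf_{\mathcal A_n}\ \sup_{\beta_*\in\Theta}\ n\,\mathbb E\big|\mathcal A_n(\beta_n^{DRO},W_n)-\beta_*\big|^2 .$$

This class contains the deterministic transformations in Section 2 of Xie and Huo (2024), and the linear regression estimator in their Section 5.3. Access to the responses has to be limited, since otherwise one could discard $\beta_n^{DRO}$ and refit by least squares. Removing the point $\beta_*=0$ from the interior of $\Theta$ changes nothing, because the risk is lower semicontinuous in $\beta_*$ by Fatou's lemma.

**Remark 3 (Worst-Case Criterion).** A pointwise criterion gives no lower bound for this class. Suppose $\sqrt n(\beta_n^{DRO}-\beta_*)\Rightarrow G$, and let $\psi$ be smooth and compactly supported. The Hodges-type map $\beta\mapsto\beta+n^{-1/2}\psi(\sqrt n(\beta-\beta_*))$ turns the limit into $G+\psi(G)$, whose second moment can be made arbitrarily small.

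### 2.2 Asymptotic Risk of the Best Adjustment

Define
$$p(z)=\arg\min_b\Big\{\tfrac12(z-b)^\top\Sigma(z-b)+\tau\|b\|_*\Big\}.$$
The first-order condition reads
$$p(z)=b\iff z\in b+\tau DF(b).\tag{2}$$
For $Z\sim\mathcal N(\theta,D)$ and $\Gamma\subset\mathbb R^d$, let
$$M(\tau;\Gamma)=\inf_\delta\ \sup_{\theta\in\Gamma}\ \mathbb E|\delta(p(Z))-\theta|^2,\qquad \Delta(\tau)=M(\tau;\mathbb R^d)-\operatorname{tr}D,$$
where $\delta$ ranges over Borel maps. Since $Z$ is minimax for $\theta$, we have $\Delta(\tau)\ge0$.

**Theorem 4 (Reduction).** *Under Assumption 1, for every norm, every $\tau>0$, and every nonempty compact $\Theta\subset B^\circ$,*
$$\mathcal R_n(\tau;\Theta)-M(\tau;\sqrt n\,\Theta)\to0 .$$
*If $0\in\Theta^\circ$, then $\mathcal R_n(\tau;\Theta)\to\operatorname{tr}D+\Delta(\tau)$. Both statements remain true when only deterministic transformations of $\beta_n^{DRO}$ are allowed.*

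By Theorem 4, the value $\operatorname{tr}D$ can be guaranteed uniformly on a neighborhood of the origin if and only if $\Delta(\tau)=0$.

## 3. Excess Error of the Best Adjustment

This section determines the size of $\Delta(\tau)$ from the geometry of the transport ball.

### 3.1 Index of the Transport Norm

By (2), an output $b$ leaves $\dim F(b)$ directions of $Z$ undetermined. Let $S_k=\{b:\dim F(b)=k\}$, and let $\mathcal H^j$ denote $j$-dimensional Hausdorff measure.

**Definition 5 (Index).** The *index* of the transport norm is
$$\kappa=\min\{k\in\{1,\dots,d\}:\mathcal H^{d-k}(S_k)>0\}.$$

The index exists because $S_d=\{0\}$ and $\mathcal H^0$ is counting measure. The next condition is needed only for the upper bounds.

**Assumption 6.** Either $K$ is semialgebraic, or $S_j$ is empty for $1\le j<\kappa$.

### 3.2 Matching Lower and Upper Bounds

**Theorem 7 (Trichotomy).** *Under Assumptions 1 and 6, there are $c,C,\tau_0>0$, depending only on the norm and $\Sigma$, such that for $0<\tau\le\tau_0$,*
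$$\begin{aligned}
c\,\tau^6\le\ &\Delta(\tau)\le C\tau^6&&\text{if }\kappa=1,\\
e^{-C/\tau^4}\le\ &\Delta(\tau)\le e^{-c/\tau^4}&&\text{if }\kappa=2,\\
&\Delta(\tau)=0&&\text{if }\kappa\ge3.
\end{aligned}$$
*If $\kappa\le2$, then $\Delta(\tau)>0$ for every $\tau>0$.*

Theorem 7 shows that a uniformly efficient adjustment exists at some positive radius exactly when $\kappa\ge3$. The feature distribution affects only the constants.

The exponents have an informal explanation. Collapsing $\kappa$ directions incurs squared error $\tau^2$ on a cross-section of volume $\tau^\kappa$. This acts like a potential well of strength $\tau^{\kappa+2}$ in $\mathbb R^\kappa$. The binding energy of a weak well is quadratic in its strength in one dimension, exponentially small in two, and zero in three or more.

The theorem follows from the next two propositions, the first applied with $O=\mathbb R^d$.

**Proposition 8 (Lower Bound).** *Consider any norm. Let $k\in\{1,2\}$ with $k\le d$, and let $O$ be an open set with $\mathcal H^{d-k}(S_k\cap O)>0$. Then, for every $\tau>0$,*
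$$\liminf_{R\to\infty}M(\tau;RO)-\operatorname{tr}D>0.$$
*For $\tau\le1$, the left-hand side is at least $c\tau^6$ if $k=1$ and at least $e^{-C/\tau^4}$ if $k=2$. The constants depend only on the norm, $\Sigma$, and $O$.*

With Theorem 4, this shows that the obstruction need not lie at the origin. For the square-root lasso, it is present in every neighborhood of every parameter in $B^\circ$ that has a zero coordinate.

**Proposition 9 (Upper Bound).** *Under Assumption 6, there is $c_1>0$, depending only on the norm and $\Sigma$, with the following property. If $\tau\le1$ and $\epsilon\ge0$ satisfy*
$$\tau^{\kappa+2}\int_0^\infty e^{-\epsilon t}(1+t)^{-\kappa/2}\,dt\le c_1,\tag{3}$$
*then $\Delta(\tau)\le4\epsilon$.*

The adjustment behind Proposition 9 has two steps. The first replaces $b$ by the average of the points that $p$ maps to $b$. For the Euclidean norm and $b\neq0$, this gives $b+\tau Db/|b|$, the limit form of the adjustment of Xie and Huo. The second step is a smooth shrinkage toward the region where information was lost.

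### 3.3 Examples

Each norm below satisfies Assumption 6.

| Transport norm | Penalty in (1) | Index $\kappa$ |
|---|---|---|
| Strictly convex, such as $\ell_q$ with $1<q<\infty$ | Dual norm | $d$ |
| Polyhedral, such as $\ell_\infty$ | Polyhedral, such as the lasso | $1$ |
| Largest Euclidean norm over disjoint groups | Group lasso | Smallest group size |
| Operator norm on $m_1\times m_2$ matrices, $m_1\le m_2$ | Nuclear norm | $m_2-m_1+1$ |

In the first row, $F(b)$ is a point unless $b=0$. In the second, the normal cone of an edge has dimension $d-1$. In the third, $\dim F(b)$ is the total size of the groups on which $b$ vanishes. In the fourth, a matrix of rank $r$ has $\dim F(b)=(m_1-r)(m_2-r)$ (Watson, 1992), which is also the codimension of the matrices of rank $r$. Matrices of sizes $m\times m$, $m\times(m+1)$ and $m\times(m+2)$ therefore fall into the three different regimes.

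## 4. Critical Radius for the Euclidean Cost

In this section the transport norm is Euclidean and $\Sigma=I$, so that $\kappa=\operatorname{tr}D=d$. The rules $\delta\circ p$ are exactly the Borel functions of $z$ that are constant on $\{|z|\le\tau\}$. Hence $\Delta$ is nondecreasing. For $d\ge3$, define
$$\tau_d=\sup\{\tau>0:\Delta(\tau)=0\}.$$

**Theorem 10 (Critical Radius).** *As $d\to\infty$,*
$$\tau_d^2=2d+\sqrt{6d\,\big(\log d+2-\log(48\pi)+o(1)\big)}.$$
*More precisely, fix $\alpha\neq0$ and let $\tau^2=2d+\sqrt{6d\,(\log d+2-\log(48\pi)+2\alpha)}$. For all large $d$, the following hold.*

*(a) If $\alpha>0$, then $\Delta(\tau)>0$.*

*(b) If $\alpha<0$, then the following rule has risk at most $d$ at every $\theta$:*
$$\delta(0)=0,\qquad\delta(b)=\Big(|b|+\tau-\frac{d-2}{|b|+\tau}\Big)\frac b{|b|}\quad(b\ne0).\tag{4}$$

Theorem 10 also determines, to the stated precision, the largest centered ball on which a minimax estimator of a normal mean can vanish.

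**Remark 11 (Comparison with the Adjusted WDRO Estimator).** Without the term containing $d-2$, rule (4) is the limit form of the estimator of Xie and Huo, extended by $0\mapsto0$. It then equals $Z\,1\{|Z|>\tau\}$, with risk
$$d+\mathbb E\big[(2\langle Z,\theta\rangle-|Z|^2)\,1\{|Z|\le\tau\}\big].$$
For large $|\theta|$, the law of $Z$ given $|Z|\le\tau$ concentrates at $\tau\theta/|\theta|$, so this risk exceeds $d$. That rule is therefore not uniformly efficient for any $d$ or $\tau$.

**Remark 12 (Moderate Radii).** Averaging the risk over $\pm\theta$ gives $M(\tau;\mathbb R^d)\ge|\theta|^2\,\mathbb P_\theta(|Z|\le\tau)$. Take $d=2$ and $\tau=3$, a pair used in the experiments of Xie and Huo. At $|\theta|^2=6$ the probability is about $0.64$. Every adjustment thus has worst-case asymptotic error above $3.8$, against $2$ for least squares.

## 5. Lower Bound in Logistic Regression

Now let $Y\in\{-1,1\}$ with $\mathbb P(Y=y\mid X)=(1+e^{-y\langle X,\beta_*\rangle})^{-1}$, and let $\beta_n^{DRO}$ minimize the worst-case logistic loss over $B$. The features and the ambiguity set are as in Assumption 1. Write $D(\beta_*)$ for the inverse Fisher information. It is continuous, and $D(0)=4\Sigma^{-1}$.

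**Proposition 13 (Logistic Regression).** *Suppose that the transport norm is strictly convex, $\Theta\subset B^\circ$, and $0\in\Theta^\circ$. Every sequence of Borel functions $\mathcal A_n$ of $\beta_n^{DRO}$ and the features satisfies*
$$\liminf_{n\to\infty}\ \sup_{\beta_*\in\Theta}\Big\{n\,\mathbb E|\mathcal A_n-\beta_*|^2-\operatorname{tr}D(\beta_*)\Big\}\ge4\Delta(\tau).$$

For the Euclidean cost, Proposition 13 rules out uniform efficiency at every radius when $d\le2$. When $d\ge3$ and $\Sigma=I$, it rules it out for $\tau>\tau_d$.

## 6. Discussion

The faces of the transport ball decide whether the pointwise guarantee for the adjusted WDRO estimator can be made uniform. When it cannot, the excess error is very small at small radii, but Remark 12 shows that it can be substantial at moderate ones.

The upper bounds are proved for Gaussian linear regression with known noise variance and known $\Sigma$. For logistic regression we prove only the lower bound. Theorem 10 lets $d$ grow after the limit in $n$ has been taken, and it does not give the value of $\tau_d$ in small dimensions.

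## Appendix A. Proof

We write $\varphi_A$ for the density of $\mathcal N(0,A)$, $\varphi_t$ for $\varphi_{tI}$, and $\mathcal B(x,r)$ for a closed Euclidean ball. Positive constants $c,C$ may change from line to line. We use the area formula (Evans and Gariepy, 1992, Section 3.3): for a Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$, a measurable set $A$, and a Borel function $f\ge0$,
$$\int_Af(\Phi(z))\,|\det\nabla\Phi(z)|\,dz=\int f(y)\,\#\{z\in A:\Phi(z)=y\}\,dy .$$

### A.1 Proof of Theorem 4

Here $\tau$ is fixed, and constants may depend on it. Put $\theta=\sqrt n\beta_*$, $b_n=\sqrt n\beta_n^{DRO}$, and $\Sigma_n=n^{-1}\sum_iX_iX_i^\top$. Let $Z_n$ be $\sqrt n$ times the least-squares estimator. The law of $W_n$ does not depend on $\theta$. Given $W_n$ with $\Sigma_n\succ0$, we have $Z_n\sim\mathcal N(\theta,D_n)$, where $D_n=\Sigma_n^{-1}$.

The event $G_n=\{\Sigma_n\succeq\Sigma/2,\ 1/2\le s_n\le2\}$ has probability at least $1-Ce^{-cn}$. For $\Sigma_n$, truncate $X$ so that its second-moment matrix remains at least $3\Sigma/4$, and apply Hoeffding's inequality entrywise. For $s_n$, use that $ns_n^2\sim\chi^2_{n-d}$ given a design of full rank.

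**Step 1: the estimating equation.** On $G_n$, the objective in (1) is strictly convex and coercive. Let $\tilde b_n/\sqrt n$ be its minimizer over $\mathbb R^d$. A point $b$ equals $\tilde b_n$ if and only if, for some $w\in F(b)$,
$$Z_n-b=\tau\hat\sigma D_nw,\qquad\text{where }\hat\sigma^2=s_n^2+(Z_n-b)^\top\Sigma_n(Z_n-b)/n.$$
Solving for $\hat\sigma$ shows that, for large $n$, this is equivalent to
$$Z_n=b+h_n(w),\qquad h_n(w)=\frac{\tau s_nD_nw}{\sqrt{1-\tau^2w^\top D_nw/n}}.\tag{5}$$
In particular, $|\tilde b_n-Z_n|\le C$ on $G_n$, and so $\mathbb E[|\tilde b_n-\theta|^4;G_n]\le C$.

On $G_n$, the estimators $b_n$ and $\tilde b_n$ can differ only if $|\tilde b_n-\theta|\ge c\sqrt n$, because $\Theta$ is a compact subset of $B^\circ$. This has probability $O(n^{-2})$. Since $|b_n-\theta|\le C\sqrt n$ always, and $p(z)-z$ is bounded,
$$\mathbb E|b_n-\theta|^4+\mathbb E|p(Z)-\theta|^4\le C\qquad(\theta\in\sqrt n\,\Theta).\tag{6}$$

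**Step 2: convergence in total variation.** The proximal map $p$ is Lipschitz. Hence $w(z)=\Sigma(z-p(z))/\tau$ is Lipschitz, and it lies in $F(p(z))$ by (2). On $G_n$, define
$$\Psi_n(z)=p(z)+h_n(w(z))=z+\big[h_n(w(z))-\tau Dw(z)\big].$$
Let $\epsilon_n$ be the sum of the supremum norm and the Lipschitz constant of the bracket. It depends only on $W_n$. It tends to zero in probability, because $s_n\to1$ and $D_n\to D$ in probability.

When $\epsilon_n<1/2$, the map $\Psi_n$ is a bi-Lipschitz bijection of $\mathbb R^d$, and (5) gives $\tilde b_n=p(\Psi_n^{-1}(Z_n))$. The conditional density of $\Psi_n^{-1}(Z_n)-\theta$ at $x$ is at least
$$(1-\epsilon_n)^d\inf_{|y|\le\epsilon_n}\varphi_{D_n}(x+y).$$
This bound is free of $\theta$, and it tends to $\varphi_D(x)$ as $(\epsilon_n,D_n)\to(0,D)$. The total variation distance between a density $f$ and $\varphi_D$ is $\int(\varphi_D-f)_+$. Dominated convergence and Step 1 therefore give
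$$\sup_{\theta\in\sqrt n\Theta}\mathrm{TV}\big((b_n,W_n),\,(p(Z),W_n)\big)\to0,\tag{7}$$
where $Z$ is independent of $W_n$.

**Step 3: comparison of risks.** In either experiment, call the first component of the observation $b$. Given a rule $\delta$, let $\delta^L$ be its projection onto $\mathcal B(b,L)$. Then
$$|\delta^L-\theta|^2\le|\delta-\theta|^2+4|b-\theta|^2\,1\{|b-\theta|>L\}.$$
By (6), projection raises the risk by at most $C/L^2$.

For fixed $L$, the losses of all projected rules have uniformly bounded second moments in both experiments. By (7) and the Cauchy–Schwarz inequality, their risks in the two experiments differ by $o(1)$, uniformly in the rule and in $\theta$. In the limit experiment, averaging over the independent variable $W_n$ does not increase the risk. Letting $n\to\infty$ and then $L\to\infty$ proves the first claim.

The upper bound in this argument uses only transformations $\beta\mapsto\delta^L(\sqrt n\beta)/\sqrt n$. The claim therefore also holds for deterministic transformations.

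**Step 4: growing parameter sets.** Let $M_\infty=\lim_jM(\tau;\mathcal B(0,j))$. It remains to show that $M(\tau;\mathbb R^d)\le M_\infty$. Choose rules $\delta_j$ with $|\delta_j(b)-b|\le L$ and with risk at most $M_\infty+C/L^2+1/j$ on $\mathcal B(0,j)$.

The laws $\mu_\theta$ of $p(Z)$ are mutually absolutely continuous. A subsequence of $\delta_j-\mathrm{id}$ converges weak-star in $L^\infty(\mu_0)$, and hence weakly in every $L^2(\mu_\theta)$. By weak lower semicontinuity, the limiting rule has risk at most $M_\infty+C/L^2$ at every $\theta$. Let $L\to\infty$. ∎

### A.2 Proof of Proposition 8

In this proof and the next, constants do not depend on $\tau$, and we use the following coordinates. Multiply $z$, $b$, $\theta$ and $O$ by $\Sigma^{1/2}$, and replace $K$ by $D^{1/2}K$. This preserves the index and the hypotheses. Now $Z\sim\mathcal N(\theta,I)$, the loss is $|x|_D^2=x^\top Dx$, and
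$$p(z)=b\iff z\in b+\tau F(b).$$
Put $g(z)=z-p(z)$ and $a=\max_{w\in K}|w|$, so that $|g|\le a\tau$. The definition of $F$ gives
$$\langle w-w',b-b'\rangle\ge0\qquad(w\in F(b),\ w'\in F(b')).\tag{8}$$
Consequently,
$$|p(z)-p(z')|^2+|g(z)-g(z')|^2\le|z-z'|^2.\tag{9}$$

**Step 1: a Lipschitz graph on which the faces are large.** If $b\in S_k$, the projection of $F(b)$ onto some $k$-dimensional coordinate subspace $V$ has nonempty interior. It then contains a closed ball $Q\subset V$ with rational center and rational radius $r>0$. Thus countably many sets of the form
$$T=\{b:P_VF(b)\supset Q\}$$
cover $S_k$, where $P_V$ is the orthogonal projection. Each such set is closed and invariant under positive scaling. Fix one with $\mathcal H^{d-k}(T\cap O)>0$, and let $U=V^\perp$. If $U=\{0\}$, volume on $U$ means counting measure.

For $b,b'\in T$, choose $w\in F(b)$ and $w'\in F(b')$ so that $P_V(w-w')$ has length $2r$ and points opposite to $P_V(b-b')$. Then (8) gives
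$$2r\,|P_V(b-b')|\le2a\,|P_U(b-b')|.$$
After Lipschitz extension, $T$ lies in the graph of a Lipschitz map $\psi:U\to V$. It follows that $P_U(T\cap O)$ has positive volume in $U$.

Choose a point $s_0$ of this projection whose neighborhoods all meet it in positive volume. Choose $r_0>0$ so that the graph of $\psi$ over $\{|s-s_0|\le3r_0\}$ lies in $O$. The compact set
$$E=\{s\in P_UT:|s-s_0|\le r_0\}$$
has positive volume. For each $R>0$, the set $T=RT$ also lies in the graph of $\psi_R(s)=R\psi(s/R)$, which has the same Lipschitz constant as $\psi$.

**Step 2: every rule differs from $Z$.** Fix a rule $\delta$ and put $\gamma(z)=\delta(p(z))-z$. Define
$$A=\{z:p(z)\in T,\ P_Up(z)\in RE\},\qquad\Phi(z)=P_Up(z)+P_Vg(z).$$
By (9), $\Phi$ is 1-Lipschitz, so $|\det\nabla\Phi|\le1$.

We have $\Phi(A)\supset RE+\tau Q$. Indeed, given $s\in RE$ and $t\in\tau Q$, take $b=s+\psi_R(s)\in T$ and $w\in F(b)$ with $\tau P_Vw=t$. Then $z=b+\tau w$ lies in $A$, and $\Phi(z)=s+t$.

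If $z\in A$ and $\Phi(z)=s+t$ with $s\in U$ and $t\in V$, then
$$P_V\gamma(z)=\xi(s)-t,\qquad\text{where }\xi(s)=P_V\delta(s+\psi_R(s))-\psi_R(s).$$
The area formula now yields
$$\int_A|\gamma|^2\,dz\ge\int_{RE}\int_{\tau Q}|\xi(s)-t|^2\,dt\,ds\ge c\,\tau^{k+2}R^{d-k}.\tag{10}$$

**Step 3: a prior with little Fisher information.** Let $\ell=(1+\operatorname{Lip}\psi)(1+a\tau)$ and $L\ge2$. Let $\eta$ equal $1$ on $[0,\ell]$ and $0$ on $[L\ell,\infty)$. In between, let it be affine in its argument if $k=1$, and affine in the logarithm of its argument if $k=2$. Direct integration gives
$$\int_V\eta'(|t|)^2\,dt\le Ce_k(L),\qquad e_1(L)=1/L,\quad e_2(L)=1/\log L.$$
Fix a Lipschitz function $\chi:U\to[0,1]$ that equals $1$ for $|s-s_0|\le2r_0$ and $0$ for $|s-s_0|\ge3r_0$. Put
$$v(s+t)=\chi(s/R)\,\eta(|t-\psi_R(s)|).$$
For all large $R$, the support of $v$ lies in $RO$, and $v=1$ within distance $1$ of $A$. Integrating first in $t$, we obtain, again for large $R$,
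$$\int v^2\le CR^{d-k}(L\ell)^k,\qquad\int|\nabla v|^2\le CR^{d-k}\Big(e_k(L)+\frac{(L\ell)^k}{R^2}\Big)\le CR^{d-k}e_k(L).\tag{11}$$

Let $m=v^2*\varphi_1$. Then $m\ge c$ on $A$. Since $\nabla m=(2v\nabla v)*\varphi_1$, the Cauchy–Schwarz inequality gives
$$\int|\nabla m|^2/m\le4\int|\nabla v|^2.$$

**Step 4: the Bayes risk.** We may assume that the risk $r_\delta(\theta)$ is bounded on $RO$. Then $\int|\gamma|^2m<\infty$. Expanding the loss $|z-\theta+\gamma(z)|_D^2$ and using (10) and (11),
$$\begin{aligned}
\int(r_\delta-\operatorname{tr}D)\,v^2
&=\int|\gamma|_D^2\,m-2\int\gamma^\top D\nabla m\\
&\ge\frac12\int|\gamma|_D^2\,m-2\int\frac{|\nabla m|_D^2}{m}\\
&\ge R^{d-k}\big(c\tau^{k+2}-Ce_k(L)\big).
\end{aligned}$$
Take $L=2+C'\tau^{-3}$ if $k=1$, and $L=2\exp(C'\tau^{-4})$ if $k=2$. Choose $C'$ so large that the last bracket is at least $c\tau^{k+2}/2$. Dividing by $\int v^2$ gives, for all large $R$ and every $\delta$,
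$$\sup_{\theta\in RO}r_\delta(\theta)-\operatorname{tr}D\ge c\,\tau^{k+2}(L\ell)^{-k}>0.$$
For $\tau\le1$ we have $\ell\le C$, and the two stated bounds follow. ∎

### A.3 Proof of Proposition 9

We keep the coordinates and the notation $g$, $a$ of Section A.2. Let $N=\{z:\dim F(p(z))\ge1\}$. This is a Borel set, being the preimage of the nondifferentiability set of a convex function.

**Step 1: the set $N$ is thin.** Almost every $z\in N$ has $\dim F(p(z))\ge\kappa$. This is immediate under the second alternative of Assumption 6.

Under the first, we use three facts about semialgebraic sets (van den Dries, 1998, Chapter 4). The set of points with a given fiber dimension is semialgebraic. A family with fibers of constant dimension $j$ has dimension $j$ plus that of its base. Semialgebraic maps do not increase dimension. For $1\le j<\kappa$, the set $S_j$ is therefore semialgebraic, and $\dim S_j<d-j$ by the definition of $\kappa$. Thus $\{(b,w):b\in S_j,\ w\in F(b)\}$ has dimension less than $d$. Its image under $(b,w)\mapsto b+\tau w$ is $p^{-1}(S_j)$, which is consequently null.

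The map $g$ is the Lipschitz gradient of a convex function, the Moreau envelope of $\tau\|\cdot\|_*$. Hence $\nabla g$ exists and is symmetric positive semidefinite almost everywhere. On the convex set $p(z)+\tau F(p(z))$, which contains $z$, we have $g(z')=z'-p(z)$. So $\nabla g(z)$ is the identity on the directions spanned by that set. It follows that, for $t>0$,
$$\det(I+t\nabla g)\ge t^\kappa\quad\text{almost everywhere on }N.$$

The map $z\mapsto z+tg(z)$ is injective, because $g$ is monotone. For $t=r/\tau$, it sends $\mathcal B(x,r)$ into $\mathcal B(x,(1+a)r)$. The area formula gives
$$\operatorname{vol}(N\cap\mathcal B(x,r))\le C\tau^\kappa r^{d-\kappa}\qquad(x\in\mathbb R^d,\ r>0).$$
Writing $\varphi_t$ as a mixture of indicators of balls, we conclude that
$$\sup_x(\varphi_t*1_N)(x)\le C\tau^\kappa t^{-\kappa/2}\qquad(t>0).\tag{12}$$

**Step 2: averaging over fibers.** The image $\mu$ of Lebesgue measure under $p$ is locally finite. Let $\bar g$ be the density, with respect to $\mu$, of the image of the vector measure $g(z)\,dz$. We may take $|\bar g|\le a\tau$. Put
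$$q(z)=p(z)+\bar g(p(z)),\qquad e(z)=q(z)-z.$$
Outside $N$, the value $g(z)$ is $\tau$ times the gradient of $\|\cdot\|_*$ at $p(z)$. Thus $\bar g\circ p=g$ almost everywhere outside $N$. We obtain
$$|e|\le2a\tau\,1_N\ \text{ a.e.},\qquad\int\langle h(q(z)),e(z)\rangle\,dz=0,\tag{13}$$
where the identity holds for every Borel vector field $h$ with $h\circ q$ integrable.

Let $\gamma$ be any vector field with $\|\gamma\|_{C^2}\le1$, and let $f(z)=|z+\gamma(z)-\theta|_D^2$. The first two derivatives of $f$ are bounded by $C(1+|z-\theta|)$. Expand $f$ to first order and $\varphi_1(\cdot-\theta)$ to zeroth order around $q=q(z)$. Since $|e|\le2a$,
$$\big(f(q)-f(z)\big)\varphi_1(z-\theta)=\big\langle\varphi_1(q-\theta)\nabla f(q),\,e\big\rangle+O\big(|e|^2\varphi_2(z-\theta)\big).$$
The first term on the right integrates to zero by (13). Hence
$$\mathbb Ef(q(Z))\le\mathbb Ef(Z)+C_0\tau^2(\varphi_2*1_N)(\theta)=\mathbb Ef(Z)+\mathbb E\,\omega(Z),\tag{14}$$
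where $\omega=C_0\tau^2\varphi_1*1_N$. The constant $C_0$ does not depend on $\gamma$, $\theta$, or $\tau\le1$.

**Step 3: shrinkage.** Let $\mathcal L=\operatorname{tr}(D\nabla^2)$, and define
$$\omega_t=C_0\tau^2\varphi_{I+2tD}*1_N,\qquad u=1+\int_0^\infty e^{-\epsilon t}\omega_t\,dt,\qquad\gamma=2\nabla\log u.$$
The density $\varphi_{I+2tD}$ and its derivatives up to order three are bounded in absolute value by $C\varphi_{C(1+t)}$. By (12),
$$\|\omega_t\|_{C^3}\le C\tau^{\kappa+2}(1+t)^{-\kappa/2}.$$
If $c_1$ is small enough, (3) therefore ensures that $1\le u\le2$ and $\|\gamma\|_{C^2}\le1$.

We have $\partial_t\omega_t=\mathcal L\omega_t$ and $\omega_0=\omega$. Integration by parts in $t$ gives $\mathcal Lu=-\omega+\epsilon(u-1)$. Gaussian integration by parts then gives
$$\mathbb Ef(Z)-\operatorname{tr}D=\mathbb E\big[2\operatorname{tr}(D\nabla\gamma)+|\gamma|_D^2\big](Z)=4\,\mathbb E\frac{\mathcal Lu(Z)}{u(Z)}\le4\epsilon-2\,\mathbb E\,\omega(Z).$$
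By (14), the rule $q(Z)+\gamma(q(Z))$ has risk at most $\operatorname{tr}D+4\epsilon$ at every $\theta$. This rule is a function of $p(Z)$. ∎

### A.4 Proof of Theorem 7

Proposition 8 with $O=\mathbb R^d$ gives the lower bounds and the final assertion. For the upper bounds, let $J$ denote the integral in (3).

- If $\kappa=1$, then $J\le\sqrt{\pi/\epsilon}$. Take $\epsilon=\pi\tau^6/c_1^2$.
- If $\kappa=2$, splitting the integral at $t=1/\epsilon$ gives $J\le1+\log(1+1/\epsilon)$. Take $\epsilon=\exp(-c_1\tau^{-4}/2)$.
- If $\kappa\ge3$, take $\epsilon=0$, for which $J\le2$.

In each case (3) holds for all small $\tau$, and Proposition 9 applies. ∎

### A.5 Proof of Theorem 10

All limits are as $d\to\infty$. Put
$$x=\sqrt{\log d+2-\log(48\pi)+2\alpha},\qquad\ell=\sqrt{6d}/x,$$
so that $\tau^2=2d+x\sqrt{6d}$. Write $Z=\theta+\xi$, $\lambda=|\theta|^2=d+v\ell$, and $P_\lambda=\mathbb P(|Z|>\tau)$. The probability $P_\lambda$ increases with $\lambda$. The variable $|Z|^2$ has mean $d+\lambda$ and variance $2d+4\lambda$.

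**Step 1: a tail estimate.** We claim that, uniformly for $|v|\le\sqrt x$,
$$\frac d2\,P_\lambda=(1+o(1))\,\ell\,e^{v-1-\alpha}.\tag{15}$$
By rotation, take $\theta=\sqrt\lambda\,e_1$. Then
$$|Z|^2=|\sqrt d\,e_1+\xi|^2+v\ell+2(\sqrt\lambda-\sqrt d)\xi_1.$$
The last term is at most $2\log d$ in absolute value, except with probability at most $2e^{-(\log d)^2/2}$. The first term has the law of $\sum_{i\le d}(1+\xi_i)^2$, whose summands have mean $2$ and variance $6$.

Cramér's theorem (Feller, 1971, Section XVI.7) applies to i.i.d. summands with a finite moment generating function near zero. It states that the upper tail of the standardized sum is asymptotic to the normal tail, uniformly at nonnegative points of order $o(d^{1/6})$. We apply it at the points $x-v/x\pm2\log d/\sqrt{6d}$. Since $v^2/x^2\to0$, Mills' ratio gives
$$P_\lambda=(1+o(1))\frac{e^{v-x^2/2}}{x\sqrt{2\pi}}=(1+o(1))\frac{e^{v-1-\alpha}}{x}\sqrt{\frac{24}d}.$$
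The exceptional probability is negligible in comparison. This proves (15).

**Step 2: part (a).** Take $v=1$, and give $\theta$ the uniform prior on the sphere of radius $\sqrt\lambda$. By symmetry, the posterior mean given the event $\{|Z|\le\tau\}$ is zero. The Bayes risk among functions of $p(Z)$ is therefore
$$\lambda-\mathbb E\big[\,|\mathbb E(\theta\mid Z)|^2\,1\{|Z|>\tau\}\big].$$

Given $Z$, the cosine $H$ of the angle between $\theta$ and $Z$ has density proportional to $e^{\sqrt\lambda|Z|h}(1-h^2)^{(d-3)/2}$ on $[-1,1]$. Write $\bar H=\mathbb E(H\mid Z)$, so that $|\mathbb E(\theta\mid Z)|^2=\lambda\bar H^2$. Integration by parts gives
$$0\le(d-1)\bar H=\sqrt\lambda\,|Z|\,\mathbb E(1-H^2\mid Z)\le\sqrt\lambda\,|Z|\,(1-\bar H^2).$$
On the event $|Z|^2\le2d+d^{2/3}$, this implies $\bar H\le(\sqrt2+o(1))(1-\bar H^2)$, and hence $\bar H^2\le1/2+o(1)$. The complementary event has probability at most $Ce^{-cd^{1/3}}$. By (15),
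$$\Delta(\tau)\ge\ell-(1+o(1))\frac d2P_\lambda-o(1)=\ell\,\big(1-e^{-\alpha}-o(1)\big).$$
This is positive for large $d$ when $\alpha>0$.

**Step 3: part (b) for $\lambda\le9d$.** Rule (4) equals $jZ\,1\{|Z|>\tau\}$, where $j=1-(d-2)/|Z|^2$. Outside an event of probability at most $Ce^{-cd^{1/3}}$, both $\big||\xi|^2-d\big|$ and $|\langle\theta,\xi\rangle|$ are at most $d^{2/3}$. In that case $j=\lambda/(d+\lambda)+O(d^{-1/3})$, and
$$|jZ-\theta|^2=\frac{d\lambda}{d+\lambda}+O(d^{2/3}).$$
On $\{|Z|>\tau\}$ we have $0\le j\le1$, so the loss is at most $\lambda+|\xi|^2$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$. Thus the risk $r(\lambda)$ satisfies, uniformly for $\lambda\le9d$,
$$r(\lambda)-d\le(\lambda-d)(1-P_\lambda)-(1-o(1))\frac{d^2}{d+\lambda}P_\lambda+o(1).\tag{16}$$
We check that the right-hand side is negative for large $d$ in each of four ranges.

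- If $\lambda\le d-1$, it is at most $-1+o(1)$.
- If $\lambda\ge d-1$ and $v\le\sqrt x$, then (15) bounds it by $\ell\,[v_+-(1-o(1))e^{v-1-\alpha}]+o(1)$. This is negative because $v_+\le e^{v-1}$, $v\ge-1$, and $\alpha<0$.
- If $\sqrt x\le v\le2x^2$, then $\lambda=(1+o(1))d$. Monotonicity of $P_\lambda$ and (15) give the bound $\ell\,[2x^2-(1-o(1))e^{\sqrt x-1}]+o(1)$, which is negative.
- If $v\ge2x^2$, then $\mathbb E|Z|^2-\tau^2\ge(\lambda-d)/2$. Chebyshev's inequality gives $1-P_\lambda\le152d/(\lambda-d)^2=o(1)$. The first term on the right of (16) is then $O(\sqrt d)$, and the second is at most $-(1-o(1))d/10$.

**Step 4: part (b) for $\lambda\ge9d$.** For large $d$ we have $\tau\le\sqrt\lambda/2$, and so
$$1-P_\lambda\le\mathbb P(\xi_1\le-\sqrt\lambda/2)\le e^{-\lambda/8}.$$
The estimator $jZ$ has risk $d-(d-2)^2\,\mathbb E|Z|^{-2}$ (James and Stein, 1961). By Jensen's inequality,
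$$r(\lambda)\le d-\frac{(d-2)^2}{d+\lambda}+\lambda e^{-\lambda/8}<d.$$

This proves (b). The expansion of $\tau_d$ follows because $\Delta$ is nondecreasing and $|\alpha|$ can be arbitrarily small. ∎

### A.6 Proof of Proposition 13

Let $\zeta_n=n^{-1/2}\sum_iY_iX_i$, and suppose that $\|\zeta_n\|<\tau$. For $\beta\ne0$, choose $w\in F(\beta)$ and move each $X_i$ to $X_i-\rho_nY_iw$. This move is feasible, and it makes the average margin equal to
$$\big(\langle\zeta_n,\beta\rangle-\tau\|\beta\|_*\big)/\sqrt n<0.$$
By Jensen's inequality, the worst-case loss at $\beta$ exceeds $\log2$, its value at the origin. Hence $\beta_n^{DRO}=0$ whenever $\|\zeta_n\|<\tau$.

Pass to a subsequence that attains the lower limit in the proposition. We may assume that this limit is not $+\infty$. Put $T_n=\sqrt n\mathcal A_n/2$, and let $a_n$ be its value when $\beta_n^{DRO}$ is replaced by $0$. Then $a_n$ depends only on the features, and $T_n=a_n$ on $\{\|\zeta_n\|<\tau\}$.

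Under $\beta_*=0$, the responses are fair signs independent of the features. By Lindeberg's theorem, the conditional law of $\zeta_n$ given the features converges almost surely to $\mathcal N(0,\Sigma)$. The sequence $T_n$ is eventually bounded in $L^2$. The conditional probability of $\{\|\zeta_n\|<\tau\}$ tends to a positive constant, so $a_n$ is tight as well.

Along a further subsequence, $(T_n,a_n,\zeta_n)\Rightarrow(T,a_\infty,\zeta)$. Here $a_\infty$ is independent of $\zeta$, and $T=a_\infty$ almost surely on $\{\|\zeta\|<\tau\}$. Thus $\mathbb E(T\mid\zeta)$ is constant on that set.

Put $Z=\Sigma^{-1}\zeta$. By (2), $p(Z)=0$ exactly when $\|\zeta\|\le\tau$. Otherwise strict convexity gives $Z=b+\tau\Sigma^{-1}\nabla\|b\|_*$ with $b=p(Z)$. Therefore $\mathbb E(T\mid\zeta)=\delta(p(Z))$ almost surely, for some Borel map $\delta$.

The log-likelihood ratio of $\beta_*=2\theta/\sqrt n$ against $0$ is
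$$\langle\theta,\zeta_n\rangle-\sum_i\log\cosh\frac{\langle X_i,\theta\rangle}{\sqrt n}=\langle\theta,\zeta_n\rangle-\tfrac12\theta^\top\Sigma\theta+o_p(1).$$
By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(T_n,\zeta_n)$ under these alternatives is the law of $(T,\zeta)$ weighted by $\exp(\langle\theta,\zeta\rangle-\theta^\top\Sigma\theta/2)$. This weighting makes $Z\sim\mathcal N(\theta,\Sigma^{-1})$ and leaves the law of $T$ given $\zeta$ unchanged. The portmanteau theorem and Jensen's inequality give
$$\liminf_n\ n\,\mathbb E_{2\theta/\sqrt n}\big|\mathcal A_n-2\theta/\sqrt n\big|^2\ge4\,\mathbb E_\theta|\delta(p(Z))-\theta|^2.$$
Finally, $D(2\theta/\sqrt n)\to4\Sigma^{-1}$. Taking the supremum over $\theta$ completes the proof. ∎

## References

G. Alberti, L. Ambrosio, and P. Cannarsa. On the singularities of convex functions. *Manuscripta Mathematica*, 76, 1992.

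R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. *Duke Mathematical Journal*, 19, 1952.

L. Aolaritei, S. Shafiee, and F. Dörfler. Wasserstein distributionally robust estimation in high dimensions: Performance analysis and optimal hyperparameter tuning. arXiv:2206.13269, 2022.

A. J. Baranchik. Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Stanford University, 1964.

P. J. Bickel. Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Annals of Statistics*, 9, 1981.

J. Blanchet, Y. Kang, and K. Murthy. Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, 56, 2019.

J. Blanchet, K. Murthy, and N. Si. Confidence regions in Wasserstein distributionally robust estimation. *Biometrika*, 109, 2022.

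L. D. Brown. Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42, 1971.

B. Efron and C. Morris. Empirical Bayes on vector observations: An extension of Stein's method. *Biometrika*, 59, 1972.

L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

W. Feller. *An Introduction to Probability Theory and Its Applications*, volume II, second edition. Wiley, 1971.

W. James and C. Stein. Estimation with quadratic loss. *Proceedings of the Fourth Berkeley Symposium*, volume I, 1961.

K. Knight and W. Fu. Asymptotics for lasso-type estimators. *Annals of Statistics*, 28, 2000.

H. Leeb and B. M. Pötscher. Sparse estimators and the oracle property, or the return of Hodges' estimator. *Journal of Econometrics*, 142, 2008.

Y. Maruyama. $\ell_p$-norm based James–Stein estimation with minimaxity and sparsity. arXiv:1402.0302, 2014.

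P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Mathematical Programming*, 171, 2018.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

S. L. Sclove, C. Morris, and R. Radhakrishnan. Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Annals of Mathematical Statistics*, 43, 1972.

B. Simon. The bound state of weakly coupled Schrödinger operators in one and two dimensions. *Annals of Physics*, 97, 1976.

E. Stefansson, D. Vävinggren, and A. H. Ribeiro. Distributionally robust linear regression through the lens of adversarial training. arXiv:2609.39449, 2026.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1981.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

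A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra and its Applications*, 170, 1992.

Y. Xie and X. Huo. Adjusted Wasserstein distributionally robust estimator in statistical learning. *Journal of Machine Learning Research*, 25, 2024. arXiv:2303.15579.

H. H. Zhou and J. T. G. Hwang. Minimax estimation with thresholding and its application to wavelet analysis. *Annals of Statistics*, 33, 2005.
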